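# A short proof of root-n minimaxity for the contour estimator in partially linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of CausalSmith (2026). That theorem concerns a partially linear model whose treatment innovation is independent of the covariates, sub-Gaussian, and has a higher cumulant bounded away from zero. It states that a particular contour statistic attains the minimax mean-squared error, of order $1/n$, once the supplied treatment code is within a fixed $L^1$ distance of the truth.

The proof rests on two identities. An interpolation formula produces a circle on which the innovation transform stays away from zero. A score identity gives the exact error of the empirical contour ratio. The statistic, its tuning constants, and the hypotheses are unchanged, and no lemma of the original paper is assumed.

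## 1 Introduction

In the partially linear model one observes independent copies of $O=(X,T,Y)$ with
$$T=g_0(X)+\eta,\qquad Y=q_0(X)+\theta_0\eta+\xi .$$
The target is $\theta_0$, and fixed approximations of $g_0$ and $q_0$, called codes, are supplied. Errors in the codes ordinarily bias the estimate. Theorem 3 of CausalSmith (2026), cited below as [CS], shows that a small constant error in the treatment code leaves the parametric rate intact when $\eta$ is independent of $X$ and cumulant-separated.

**The estimator, informally.** Let $Z$ be the treatment minus its code. Half of the sample is used to find, in a fixed bank of circles, one on which the empirical moment-generating function of $Z$ is not small and inside which it vanishes. The other half is used to integrate a ratio of empirical transforms around that circle.

Two steps carry most of the original proof, and each is replaced here.

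The first step shows that the bank contains a usable circle. [CS] counts the zeros of $M(z)=Ee^{z\eta}$, divides them out, finds a radius avoiding them all, and bounds each factor from below. We instead interpolate $M$ at the points where $|M|$ is smallest on the circles. These points are separated because the radii are. If all the minima were small, interpolation would contradict $M(0)=1$.

The second step bounds the error on the selected circle. [CS] identifies $\theta_0$ by a population contour ratio and then perturbs that ratio. We write the error exactly as the integral of a centered sample average divided by the empirical denominator, which the algorithm has already checked. The result is one inequality valid on every sample, and the upper bound follows by taking its $L^2$ norm.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the population facts, Section 5 the statistic and the theorem, and Section 6 the limitations. The appendices contain all proofs.

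## 2 Related work

Residualized estimation of $\theta_0$ goes back to Robinson (1988), and its use with black-box codes was developed by Chernozhukov et al. (2018). Mackey et al. (2018) showed that non-Gaussian treatment noise permits higher-order orthogonality. Jin et al. (2025) obtained orthogonality of order $r$ from a nonzero cumulant of order $r+1$, through their ACE estimators. Hu and Simchi-Levi (2026) give sharp black-box rates in a different model, without independence or cumulant separation.

The closest work is [CS], which contains the only earlier proof of the theorem known to us. The estimator, the transform factorization with its $L^1$ stability, and the pair of laws in the lower bound all come from [CS]. We reprove what we use. The table shows what changes.

| Task | Proof in [CS] | Proof here |
|---|---|---|
| Find a usable circle | Jensen zero count, Blaschke factorization, pigeonhole argument, Harnack inequality, factorwise bounds (Lemma 8) | The interpolation identity (5) |
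| Bound the contour error | Population identification, numerator envelope, ratio perturbation, transfer of margins through the selection rule (Theorem 2, Lemmas 4 and 13, main proof) | The exact identity (6) |
| Locate a zero | Borel–Carathéodory and Cauchy estimates (Lemma 3) | One Fourier coefficient |
| Control the sampling error | Coefficientwise bounds on random power series (Lemma 9) | Cauchy's formula |
| Prove the lower bound | Relative entropy and a testing inequality (Lemma 12) | One Cauchy–Schwarz inequality |

The tools are classical. Identity (5) is the interpolation formula of Hermite (1878), and its use to spread smallness from separated points is familiar in transcendence theory. The standard route to minimum-modulus bounds is Cartan's estimate (Levin, 1996, Lecture 11); see also Popov (2022). The Fourier argument is the usual proof of Carathéodory's coefficient inequality. Related links between cumulants and transform zeros appear in Chen et al. (2019) and Eremenko and Fryntov (2021). The growth bound for $M$ follows Vershynin (2018, Proposition 2.5.2), and the lower bound is the Hellinger form of the two-point method of Le Cam (1973).

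## 3 Setup and assumptions

The *primitive constants* are an integer $r\ge2$ and positive numbers $\delta,C_\theta,C_g,C_q,\psi_\eta,\psi_\xi$. Put $k=r+1$ and
$$R_0=\bigl(2^{k+4}k!\,\psi_\eta^2/\delta\bigr)^{1/(k-2)},\qquad R_1=R_0+1 .$$
The remaining parameters are the sample size $n$, an exponent $s\in[r,\infty]$, a level $\gamma\in(1/2,1)$, and radii $\varepsilon_{1,n},\varepsilon_{2,n}\ge0$.

The sample is i.i.d. from a law $P$ on $\mathcal X\times\mathbb R^2$, where $\mathcal X$ is any measurable space and $T,Y$ are integrable. Write $g_0(X)=E[T\mid X]$, $q_0(X)=E[Y\mid X]$, $\eta=T-g_0(X)$, and $\xi=Y-q_0(X)-\theta_0\eta$.

**Assumption 1** (Structure). $\eta$ is independent of $X$, and $E[\xi\mid X,T]=0$.

**Assumption 2** (Ranges and tails). $|\theta_0|\le C_\theta$ and $Ee^{\eta^2/\psi_\eta^2}\le2$. Almost surely, $|g_0(X)|\le C_g$, $|q_0(X)|\le C_q$, and $E[e^{\xi^2/\psi_\xi^2}\mid X]\le2$.

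**Assumption 3** (Cumulant separation). The $k$th cumulant of $\eta$ satisfies $|\kappa_k|\ge\delta$.

We have $t|\eta|\le\eta^2/\psi_\eta^2+\psi_\eta^2t^2/4$, and $e^x\ge1+x+x^2/2$ for $x\ge0$. Assumption 2 therefore gives
$$Ee^{t|\eta|}\le2e^{\psi_\eta^2t^2/4},\qquad E\eta^2\le\psi_\eta^2,\qquad E\xi^4\le2\psi_\xi^4. \tag{1}$$

### 3.1 Fixed-code decision problem

Fix any measurable clipped codes $\bar g_n:\mathcal X\to[-C_g,C_g]$ and $\bar q_n:\mathcal X\to[-C_q,C_q]$. All classes refer to this pair.

**Definition 1** (Law classes). Among laws satisfying Assumptions 1–3:

- $\mathcal P_{\mathrm{NG},n}$ consists of those with $\|\bar g_n-g_0\|_{L^1(P_X)}\le\varepsilon_{1,n}$.
- $\mathcal P^{\mathrm{JMS}}_{\mathrm{ACE},n}$ consists of those with $\|\bar g_n-g_0\|_{L^r(P_X)}\le\varepsilon_{1,n}$ and $\|\bar q_n-q_0\|_{L^r(P_X)}\le\varepsilon_{2,n}$.
- $\mathcal P^{\mathrm{ACE}}_{\mathrm{NG},n}$ consists of the members of $\mathcal P_{\mathrm{NG},n}$ satisfying the last two bounds with $L^s$ in place of $L^r$.

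The generalized quantile of a statistic $W$ is $Q_{P,1-\gamma}(W)=\inf\{t:P^{\otimes n}(W\le t)\ge1-\gamma\}$. The accuracy required of the treatment code is
$$\varepsilon_{1,n}\le\bigl(4R_1e^{2C_gR_1}\bigr)^{-1}. \tag{2}$$

## 4 The contour score and transform zeros

Put $Z=T-\bar g_n(X)$, $D=g_0(X)-\bar g_n(X)$, and $b=q_0(X)-\theta_0D$. Then, almost surely,
$$Z=\eta+D,\qquad Y-\theta_0Z=b+\xi,\qquad |D|\le2C_g,\qquad |b|\le C_b:=C_q+2C_\theta C_g .$$
By these bounds and (1), the following functions are entire:
$$M(z)=Ee^{z\eta},\qquad F(z)=Ee^{zZ},\qquad H(z)=Ee^{zD},\qquad B(z)=E[be^{zD}].$$

**Lemma 1** (Contour score). *Let $P\in\mathcal P_{\mathrm{NG},n}$ and assume (2). On the disk $|z|\le R_1$ we have $F=MH$ and $|H|\ge3/4$. The function $K=B/H$ is holomorphic near this disk, and*
$$E\bigl[\{Y-\theta_0Z-K(z)\}e^{zZ}\bigr]=0\qquad(|z|\le R_1).$$

The regressions thus enter the moment condition through one holomorphic function, which integrates to zero around any circle in the disk. The next lemma provides a zero for the circle to enclose.

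**Lemma 2** (Growth and a zero). *Under Assumptions 2 and 3, $|M(z)|\le e^{\psi_\eta^2|z|^2}$ for all $z\in\mathbb C$, and $M$ has a zero in $|z|\le R_0$.*

Both proofs are in Appendix A.

## 5 Main fixed-separation result

We first recall the bank and the statistic from Definition 17 and Algorithm 1 of [CS]. They read real constants from fixed *records*, which supply nested rational enclosures of any requested width.

**Definition 2** (Contour bank). The records supply rationals $u_\psi\in[\psi_\eta,\psi_\eta+1]$ and $u_R\in[R_1,R_1+1]$. Put $U_\psi=\lceil\max\{1,u_\psi\}\rceil$, $U_R=\lceil\max\{1,u_R\}\rceil$, and
$$N=4U_\psi^2(U_R+2)^3,\qquad d_\star=2^{-N-3},\qquad a_\star=2^{-16U_RU_\psi^2(U_R+1)^2-N(N+6U_R+6)} .$$
The bank consists of the positively oriented circles $C_j=\{|z|=\rho_j\}$, where $\rho_j=R_0+\tfrac14+jd_\star$ and $0\le j\le2^{N+2}$.

Since $U_R\ge2$, $2^N\ge N$, and $2^{U_R}\ge R_1$, the bank has at least $N$ circles and
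$$N\ge\max\{8,16\psi_\eta^2R_1^2\},\qquad d_\star\le\frac1{8N},\qquad a_\star\le\Bigl(\frac{d_\star}{R_1}\Bigr)^{N},\qquad R_0<\rho_j\le R_1-\tfrac14 . \tag{3}$$
The positive integers $U_\psi\le\psi_\eta+2$ and $U_R\le R_1+2$ have finitely many possible values. Hence $a_\star\ge a_0$ for some $a_0>0$ that depends on the primitive constants and not on the records.

**Lemma 3** (A circle by interpolation). *If $f$ is entire, $f(0)=1$, and $|f(z)|\le e^{\psi_\eta^2|z|^2}$ for all $z$, then $|f|\ge4a_\star$ on one of the circles $C_0,\dots,C_{N-1}$.*

The proof is in Appendix A.

Split the sample into deterministic folds $I_0,I_1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. With empty averages equal to zero, put
$$\widehat F_\ell(z)=\frac1{|I_\ell|}\sum_{i\in I_\ell}e^{zZ_i}\quad(\ell=0,1),\qquad \widehat G_1(z)=\frac1{|I_1|}\sum_{i\in I_1}Y_ie^{zZ_i}.$$

**Algorithm 1** (The statistic $\widehat\theta=\widehat\theta_{\mathrm{spec},n}$ of [CS]).

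1. For each $j$, compute the lower endpoint $m_j$ of a rational bracket of width at most $a_\star/64$ for $\min_{C_j}|\widehat F_0|$.
2. If $m_j>0$, compute $w_j=(2\pi i)^{-1}\oint_{C_j}\widehat F_0'/\widehat F_0\,dz$ from an enclosure of width below $1/4$. The enclosure determines $w_j$ exactly, since $w_j$ is the number of zeros of $\widehat F_0$ inside $C_j$.
3. Call $C_j$ *admissible* if $m_j\ge a_\star/2$ and $w_j\ge1$. If no circle is admissible, return $0$. Otherwise let $\Gamma$ be the first admissible circle with the largest $m_j$, and let $w$ be its count.
4. Compute the lower endpoint $m'$ for $\min_\Gamma|\widehat F_1|$ as in step 1. If $m'<a_\star/4$, return $0$.
5. Compute a rational $y$ within $1/n$ of $\operatorname{Re}\Theta$, where
$$\Theta=\frac1{2\pi i\,w}\oint_\Gamma\frac{\widehat G_1(z)}{\widehat F_1(z)}\,dz .$$
Return the projection of $y$ onto $[-C_\theta,C_\theta]$.

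Appendix C describes the finite arithmetic behind these steps.

To state the error bound, write $\|f\|=\sup_{|z|\le R_1-1/4}|f(z)|$ and define
$$S=\widehat G_1-\theta_0\widehat F_1'-K\widehat F_1,\qquad \Delta=\|\widehat F_0-F\|+\|\widehat F_1-F\|+\|S\| .$$
The function $S$ is the average over $I_1$ of the score in Lemma 1.

**Proposition 1** (Pathwise bound). *Let $P\in\mathcal P_{\mathrm{NG},n}$ and $n\ge2$, and assume (2). On every sample,*
$$|\widehat\theta-\theta_0|\le\frac{3R_1+16C_\theta}{a_\star}\,\Delta+\frac1n . \tag{4}$$

Each term of $\Delta$ is the norm of a centered average, so $\Delta$ has order $n^{-1/2}$. This leads to Theorem 3 of [CS].

**Theorem 1** (Fixed-code root-n minimaxity). *There are $c,C>0$, depending only on the primitive constants, such that the following hold for every covariate space and all choices of records, codes, and remaining parameters.*

- ***(Measurability.)*** *The statistic $\widehat\theta$ is measurable.*
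- ***(Represented execution.)*** *Every compiled adapter meeting the canonical specification (Appendix C) realizes $\widehat\theta$.*
- ***(Class relations.)*** *$\mathcal P^{\mathrm{JMS}}_{\mathrm{ACE},n}\subseteq\mathcal P_{\mathrm{NG},n}$. If $s=r$, then $\mathcal P^{\mathrm{JMS}}_{\mathrm{ACE},n}=\mathcal P^{\mathrm{ACE}}_{\mathrm{NG},n}$.*
- ***(Risk on both classes.)*** *Let $\mathcal P$ be $\mathcal P_{\mathrm{NG},n}$ or $\mathcal P^{\mathrm{JMS}}_{\mathrm{ACE},n}$. If $\mathcal P$ is nonempty, $n\ge2$, and (2) holds, then*
$$\frac cn\le\inf_{\widetilde\theta}\sup_{P\in\mathcal P}E_P(\widetilde\theta-\theta_0)^2\le\sup_{P\in\mathcal P}E_P(\widehat\theta-\theta_0)^2\le\frac Cn,$$
*where the infimum runs over measurable estimators, and*
$$\sup_{P\in\mathcal P}Q_{P,1-\gamma}\bigl(|\widehat\theta-\theta_0|\bigr)\le\sqrt{\frac C{\gamma n}} .$$

Proposition 1 and Theorem 1 are proved in Appendix D.

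**Remark 1** (What the proof uses). The upper bound uses the bank only through (3) and the presence of $N$ radii spaced by $d_\star$. It therefore also holds for a bank of just $N=\lceil\max\{8,16\psi_\eta^2R_1^2\}\rceil$ circles, with $d_\star=1/(8N)$ and $a_\star=(8NR_1)^{-N}$. The bank of Definition 2 always has more than $2^{258}$ circles. The proof also allows any measurable choice among admissible circles, and it uses the outcome tail only through $E\xi^4$.

## 6 Limitations and future work

The constant $C$ is large, and the argument does not give the sharp dependence on $\delta$ as $\delta\to0$. That question, raised in [CS], is not addressed here. The present proof has not been machine-checked.

Two implementation details are not printed in full in [CS], and we read them as its proofs do. First, its algorithm does not repeat the bracket width for the evaluation fold. We use $a_\star/64$, and any width up to $a_\star/8$ would serve. Second, we take the adapter specification in the form used in the proofs of its Theorems 3 and 4, which Appendix C records.

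# Appendices

## A Proofs for the score and analytic localization

*Proof of Lemma 1.* Since $D$ is a function of $X$, independence gives $F=MH$. For $|z|\le R_1$, the inequality $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$ and (2) give
$$|H(z)-1|\le R_1e^{2C_gR_1}E|D|\le\tfrac14 .$$
So $|H|\ge3/4$ on the closed disk, and $K$ is holomorphic near it.

The product $\xi e^{zZ}$ is integrable by (1). Its mean is zero because $Z$ is a function of $(X,T)$. Using independence again,
$$E[(Y-\theta_0Z)e^{zZ}]=E[be^{zD}e^{z\eta}]=B(z)M(z)=K(z)F(z).\qquad\square$$

*Proof of Lemma 2.* Write $\psi=\psi_\eta$ and let $t$ be real. If $\psi|t|\le1$, the elementary inequality $e^x\le x+e^{x^2}$, the identity $E\eta=0$, and concavity give
$$M(t)\le Ee^{t^2\eta^2}\le\bigl(Ee^{\eta^2/\psi^2}\bigr)^{\psi^2t^2}\le e^{\psi^2t^2}.$$
If $\psi|t|>1$, then (1) gives $M(t)\le2e^{\psi^2t^2/4}\le e^{\psi^2t^2}$. The growth bound follows from $|M(z)|\le M(\operatorname{Re}z)$.

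Suppose that $M$ has no zero in $|z|\le R_0$. Then $\log M(z)=\sum_{l\ge1}\kappa_lz^l/l!$ on a slightly larger disk. The function
$$v(t)=\psi^2R_0^2-\log|M(R_0e^{it})|=\psi^2R_0^2-\sum_{l\ge1}\frac{\kappa_lR_0^l}{l!}\cos lt$$
is nonnegative by the growth bound. Therefore
$$\frac{\delta R_0^k}{2\,k!}\le\Bigl|\frac1{2\pi}\int_0^{2\pi}v(t)\cos kt\,dt\Bigr|\le\frac1{2\pi}\int_0^{2\pi}v(t)\,dt=\psi^2R_0^2 .$$
By the definition of $R_0$, the left side equals $2^{k+3}\psi^2R_0^2$. This is a contradiction. $\square$

*Proof of Lemma 3.* All indices run over $0,\dots,N-1$. Let $z_j$ minimize $|f|$ on $C_j$, and put $\mu=\max_j|f(z_j)|$. We must show that $\mu\ge4a_\star$.

The points satisfy $0<|z_j|\le R_1$, and $|z_l-z_j|\ge|\rho_l-\rho_j|\ge d_\star$ for $l\ne j$. The integrand below has at most simple poles, at $0$ and the $z_j$, so the residue theorem gives
$$1=\sum_jf(z_j)\prod_{l\ne j}\frac{z_l}{z_l-z_j}+\frac1{2\pi i}\oint_{|z|=4R_1}\frac{f(z)}z\prod_l\frac{z_l}{z_l-z}\,dz . \tag{5}$$
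On $|z|=4R_1$, each factor $z_l/(z_l-z)$ has modulus at most $1/3$, and $|f|\le e^{16\psi_\eta^2R_1^2}\le e^N$ by (3). The last term of (5) thus has modulus at most $(e/3)^N\le(e/3)^8<1/2$. Hence $1/2\le N\mu(R_1/d_\star)^{N-1}$. By (3) and $R_1\ge1$,
$$\mu\ge\frac{R_1}{2Nd_\star}\Bigl(\frac{d_\star}{R_1}\Bigr)^N\ge4a_\star .\qquad\square$$

## B Sampling-error and lower-bound lemmas

**Lemma 4** (Sampling error). *Under the hypotheses of Proposition 1, $(E\Delta^2)^{1/2}\le21R_1V/\sqrt n$, where*
$$A=1+3C_be^{2C_gR_1},\qquad V=2(A+\psi_\xi)\,e^{2C_gR_1+\psi_\eta^2R_1^2}.$$

*Proof.* On $|z|\le R_1$ we have $|K|\le\frac43C_be^{2C_gR_1}$. So both $e^{zZ}$ and the score $\{b+\xi-K(z)\}e^{zZ}$ are bounded in modulus by $(A+|\xi|)e^{2C_gR_1+R_1|\eta|}$. By Cauchy–Schwarz and (1), this variable has $L^2$ norm at most $V$.

Let $f$ be any of $\widehat F_0-F$, $\widehat F_1-F$, and $S$. It is a centered average of at least $n/3$ i.i.d. terms; for $S$ this is Lemma 1. Thus $E|f(z)|^2\le3V^2/n$ for $|z|=R_1$. Cauchy's formula on that circle, followed by Cauchy–Schwarz, gives
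$$\|f\|^2\le(4R_1)^2\,\frac1{2\pi}\int_0^{2\pi}|f(R_1e^{it})|^2\,dt .$$
So $E\|f\|^2\le48R_1^2V^2/n$. Add the three $L^2$ norms and use $3\sqrt{48}<21$. $\square$

**Lemma 5** (Two-point bound). *Let $\mathcal P$ be $\mathcal P_{\mathrm{NG},n}$ or $\mathcal P^{\mathrm{JMS}}_{\mathrm{ACE},n}$, and suppose it is nonempty. Every measurable estimator $\widetilde\theta$ satisfies*
$$\sup_{P\in\mathcal P}E_P(\widetilde\theta-\theta_0)^2\ge\frac cn,\qquad c=e^{-1}\min\Bigl\{C_\theta,\frac{\psi_\xi}{2\psi_\eta}\Bigr\}^2 .$$

*Proof.* Put $\tau=\psi_\xi/2$ and $h=\min\{C_\theta,\tau/\psi_\eta\}/\sqrt n$. Take any law in $\mathcal P$. Define $P_\pm$ by keeping its $(X,T)$ marginal and setting
$$Y=q_0(X)\pm h\eta+\xi,$$
where $\xi$ is centered Gaussian with variance $\tau^2$ and is independent of $(X,T)$. The regressions $g_0,q_0$, the innovation $\eta$, and both code errors are unchanged. Also $h\le C_\theta$, $E[\xi\mid X,T]=0$, and $E[e^{\xi^2/\psi_\xi^2}\mid X]=\sqrt2$. So $P_\pm\in\mathcal P$, with coefficients $\pm h$.

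Let $p_\pm$ be densities of $P_\pm^{\otimes n}$ with respect to a common measure. Integrating out the Gaussian outcomes, and then using convexity and (1), gives
$$\int\sqrt{p_+p_-}=\bigl(Ee^{-h^2\eta^2/(2\tau^2)}\bigr)^n\ge e^{-nh^2\psi_\eta^2/(2\tau^2)}\ge e^{-1/2}.$$
Let $\mathcal R_\pm$ be the mean-squared errors of $\widetilde\theta$ under $P_\pm$. By Cauchy–Schwarz,
$$2he^{-1/2}\le\int\bigl(|\widetilde\theta-h|+|\widetilde\theta+h|\bigr)\sqrt{p_+p_-}\le\sqrt{\mathcal R_+}+\sqrt{\mathcal R_-}.$$
Hence $\max\{\mathcal R_+,\mathcal R_-\}\ge h^2/e=c/n$. $\square$

## C Finite construction and executable correspondence

In [CS], Algorithm 1 is by definition a deterministic finite program in rational interval arithmetic. Its three numerical routines, for the minimum modulus, the winding integral, and the evaluation integral, use finite meshes chosen to meet the stated tolerances. The program sees the sample only through the *canonical names* of the numbers $x\in\{T_i,Y_i,\bar g_n(X_i)\}$. That is, each run queries finitely many integers $\lfloor2^mx\rfloor$. Set $y=0$ on the branches that return $0$.

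A *compiled adapter* supplies its own versions of the three routines. The canonical specification requires them to return the same results as the reference routines on canonical inputs. The *represented execution* runs Algorithm 1 with the adapter's routines. It then uses the record for $C_\theta$ to return certified enclosures of $(|y+C_\theta|-|y-C_\theta|)/2$.

**Lemma 6** (Measurability and execution). *The statistic $\widehat\theta$ is measurable. Under the canonical specification, the represented execution follows the same run as the reference program and has value $\widehat\theta$.*

*Proof.* This is the direct argument of [CS]. A run has a finite transcript of queries and integer answers. The samples consistent with a given transcript form a measurable set, on which the run, and hence $y$, is constant. Countably many such sets cover the sample space. So $y$ and its projection $\widehat\theta$ are measurable.

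By induction on the steps, the represented execution makes the same calls as the reference program, receives the same results, and reaches the same $y$. Finally, $(|y+C_\theta|-|y-C_\theta|)/2$ is the projection of $y$ onto $[-C_\theta,C_\theta]$. $\square$

## D Proofs of the main results

*Proof of Proposition 1.* If $\Delta>a_\star/8$, then $|\widehat\theta-\theta_0|\le2C_\theta\le16C_\theta\Delta/a_\star$, and (4) holds. Assume now that $\Delta\le a_\star/8$. By (3), every bank circle lies in the disk defining $\|\cdot\|$.

*Some circle is admissible.* By Lemmas 1–3, there is a circle $C_j$ on which $|F|=|M||H|\ge3a_\star$. By Lemma 2 and $\rho_j>R_0$, the function $F$ has a zero inside it. Since $|\widehat F_0-F|\le a_\star/8$ on $C_j$, we have $m_j\ge3a_\star-a_\star/8-a_\star/64>a_\star/2$, and Rouché's theorem gives $w_j\ge1$.

*Every admissible circle is accurate.* On the selected circle $\Gamma$ we have $|\widehat F_0|\ge a_\star/2$ and $|\widehat F_1-\widehat F_0|\le\Delta\le a_\star/8$. Thus $|\widehat F_1|\ge3a_\star/8$ on $\Gamma$, so $m'\ge a_\star/4$ and the algorithm reaches step 5. Rouché's theorem and the argument principle give $\oint_\Gamma\widehat F_1'/\widehat F_1\,dz=2\pi i\,w$. Cauchy's theorem gives $\oint_\Gamma K\,dz=0$. Dividing the definition of $S$ by $\widehat F_1$ and integrating yields
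$$\Theta-\theta_0=\frac1{2\pi i\,w}\oint_\Gamma\frac{S(z)}{\widehat F_1(z)}\,dz . \tag{6}$$
As $w\ge1$, the right side has modulus at most $R_1\Delta/(3a_\star/8)\le3R_1\Delta/a_\star$. Replacing $\operatorname{Re}\Theta$ by $y$ adds at most $1/n$. Projection onto an interval containing $\theta_0$ does not increase the error. $\square$

*Proof of Theorem 1.* The first two assertions are Lemma 6. The class relations follow from Definition 1 and $\|\cdot\|_{L^1(P_X)}\le\|\cdot\|_{L^r(P_X)}$.

In the chain of risk bounds, the first inequality is Lemma 5, and the second holds because $\widehat\theta$ is measurable. For the third, either choice of $\mathcal P$ lies in $\mathcal P_{\mathrm{NG},n}$. Taking $L^2$ norms in (4), and using Lemma 4 and $a_\star\ge a_0$, gives
$$E_P(\widehat\theta-\theta_0)^2\le\frac Cn,\qquad C=\Bigl(1+\frac{21R_1V(3R_1+16C_\theta)}{a_0}\Bigr)^2 .$$
Both $c$ and $C$ depend only on the primitive constants.

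Finally, Markov's inequality gives $P^{\otimes n}\{|\widehat\theta-\theta_0|>\sqrt{C/(\gamma n)}\}\le\gamma$, which is the quantile bound. $\square$

## References

CausalSmith (2026). Contour instruments for partially linear models with cumulant-separated treatment noise. Manuscript, August 25, 2026.

X. Chen, A. De, and R. A. Servedio (2019). Testing noisy linear functions for sparsity. arXiv:1911.00911.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, C1–C68.

A. Eremenko and A. Fryntov (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

C. Hermite (1878). Sur la formule d'interpolation de Lagrange. *Journal für die reine und angewandte Mathematik* 84, 70–79.

H. Hu and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

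J. Jin, L. Mackey, and V. Syrgkanis (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. *Advances in Neural Information Processing Systems* 38. arXiv:2507.02275.

L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics* 1, 38–53.

B. Ya. Levin (1996). *Lectures on Entire Functions*. American Mathematical Society.

L. Mackey, V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: Power and limitations. *Proceedings of Machine Learning Research* 80, 3375–3383.

A. Yu. Popov (2022). Lower bound on the minimum modulus of an analytic function on a circle in terms of a negative power of its norm on a larger circle. *Trudy Matematicheskogo Instituta imeni V. A. Steklova* 319, 223–250.

P. M. Robinson (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
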